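# Breadth-First Exploration on Random Skeletons: Among Convex Obstacles, Overlap Replaces Dimension in the Cost of Narrow Passages

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based planners for goal-conditioned reinforcement learning can explore by refining a grid of subgoals around failed attempts. In a $K$-dimensional goal space, however, resolving a passage of clearance $\epsilon$ may take order $\epsilon^{-K}$ subgoals. We show that the topology of the obstacles can replace $K$ in this exponent. In our model the goal space is $[-1,1]^K$, and an attempt is a straight move from a reached point that returns one bit. Suppose that the obstacles consist of $n\ge2$ unknown convex pieces and that no point is closer than $\epsilon$ to more than $m$ of them. Suppose also that some path of clearance $\epsilon$ reaches the goal while staying within Euclidean distance $R$ of a centrally placed start. Let $q=\min\{m,n-1\}$. For fixed $m$ and $R$, breadth-first refinement on simplices spanned by a few random landmarks reaches the goal with high probability in $\tilde O(\min\{n,1/\epsilon\}\,\epsilon^{-q})$ attempts, independently of $K$. For $K>q$, $R\ge1$ and small $\epsilon$, this is optimal up to logarithmic factors. The dependence on $R$ is $e^{O(R^2)}$, which is also unavoidable. The key step is a Carathéodory theorem for paths. It further gives a bound polynomial in $K$, for fixed $R$, when the obstacles have arbitrary shape and bounded cohomological index.

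## 1. Introduction

Goal-conditioned reinforcement learning (RL) handles long horizons by dividing a distant goal into nearby subgoals. Graph-based methods store these subgoals as nodes and plan over them (Eysenbach et al., 2019; Lee et al., 2022). When the start and the goal are fixed, the agent must discover the usable part of this graph through its own attempts.

Yoon et al. (2024) proposed BEAG for this task. It lays a grid over the goal space, records failed subgoals, and refines the grid around them, coarsest first. Their analysis shows that the graph contains a feasible path once its interval falls below the clearance of some true path. The analysis does not bound the number of attempts, and the grid grows exponentially with the dimension $K$. The authors name this growth as their first limitation and suggest planning in a latent space.

This raises a basic question: *what determines the number of attempts needed to find a narrow passage?* For unrestricted obstacles, order $\epsilon^{-K}$ attempts can be necessary. Yet mazes are usually assembled from simple pieces, few of which meet at any one place. The pieces may depend on all $K$ coordinates and face in unrelated directions, so there need not be a low-dimensional latent space to learn.

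We answer the question for such environments with **B**readth-first **E**xploration on **A**daptive **S**keleton (BEAS). It draws random landmarks and runs failure-driven refinement only on the low-dimensional simplices that they span. Intuitively, a door that is narrow in many directions must be enclosed by pieces that overlap many at a time. If few pieces overlap, low-dimensional simplices should meet every door. The difficulty is to show that these meetings join into a single route through an arbitrary maze, and that the route can be resolved without paying for $K$.

Our contributions, all in the geometric model of Section 3, are as follows.

- **A dimension-free upper bound.** Consider $n\ge2$ convex pieces with overlap $m$ at scale $\epsilon$, and a path of clearance $\epsilon$ and radius $R$. For fixed $m$ and $R$, BEAS needs $\tilde O(\min\{n,1/\epsilon\}\epsilon^{-q})$ attempts with high probability, where $q=\min\{m,n-1\}$. The hidden factor is polylogarithmic in $n$, $1/\epsilon$ and the path length, and does not involve $K$ (Theorem 5.3).
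- **Matching lower bounds.** For $K>q$, $R\ge 1$ and small $\epsilon$, no planner improves this rate beyond logarithmic factors. A factor exponential in $R^2$ is necessary even for one flat wall (Theorem 5.4).
- **A Carathéodory theorem for paths.** Suppose that a closed set has no cohomology in degrees $q\ge1$ and above inside any polytope. Then a path between two landmarks that avoids it within their convex hull can be replaced by one that mixes only $q+2$ landmarks at a time (Theorem 5.7). For fixed $q$ and $R$, this yields $\mathrm{poly}(K)\,\epsilon^{-(q+1)}$ attempts whenever the thickened obstacles have this property, with no convexity assumption (Theorem 5.8).

## 2. Related works

**Adaptive grids and roadmaps** Subdividing cells near obstacles goes back to Brooks & Lozano-Pérez (1985). Subdividing in response to failed moves appears in Parti-game (Moore & Atkeson, 1995) and in BEAG (Yoon et al., 2024). Our refinement rule is a variant of these, and the new element is the space on which it runs. Clearance-based bounds for probabilistic roadmaps are exponential in the dimension (Kavraki et al., 1998). Tsao et al. (2020) prove that this is necessary for sample sets that must serve all environments. Hsu et al. (1999) obtain bounds with no explicit dimension by assuming lower bounds on visibility volumes, which may themselves be exponentially small.

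**Planning in lower dimensions** Salzman et al. (2012) sample low-dimensional manifolds of a configuration space and study the dimensionality of narrow passages. Xanthidis et al. (2018) search subspaces of increasing dimension, ending with the whole space. These are the closest algorithmic ideas to ours. In black-box optimization, Wang et al. (2016) use random embeddings when the objective depends on one low-dimensional subspace. To our knowledge, no earlier result gives a dimension-free number of attempts for mazes of bounded overlap or identifies their optimal clearance exponent.

**Convexity and topology** A linear program with one reverse convex constraint has an optimum on an edge of its polytope (Hillestad & Jacobsen, 1980). That is a statement about points, whereas Theorem 5.7 concerns connectivity. Keller & Perles (2026) study isolated points and coverings of complements of finite unions of convex sets. Our index is modeled on the Leray property of nerves (Wegner, 1975), and Theorem 5.7 is in the spirit of the Lefschetz-type theorem for $k$-convex sets of Gromov (1991). Lemma B.3 is a variant of known inclusions for random $\pm1$ polytopes (Giannopoulos & Hartzoulaki, 2002). Theorem 5.4(ii) adapts the hidden-cap argument from oracle lower bounds for radii (Brieden et al., 2001).

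## 3. Preliminaries

**Problem formulation** The goal space is $\mathcal G=[-1,1]^K$, and $\|\cdot\|$ is the Euclidean norm. An unknown compact set $\mathcal O\subset\mathcal G$ is blocked. It may have zero thickness, and the boundary of $\mathcal G$ is not itself an obstacle. The planner knows a start $s$ and a goal $g\ne s$ in $\mathcal G\setminus\mathcal O$.

Initially only $s$ is *reached*. In an *attempt*, the planner chooses a reached point $u$ and a subgoal $v\in\mathcal G$. If the segment $[u,v]$ misses $\mathcal O$, the attempt succeeds and $v$ becomes reached. Otherwise it fails. Nothing else is observed. The cost is the number of attempts made until $g$ is reached.

This model idealizes the low-level policy and isolates exploration. An episodic agent can return to a reached point by replaying successful moves, so each attempt takes at most one sufficiently long episode.

**Limitation of full-dimensional grids** A grid of interval $\delta$ has order $\delta^{-K}$ nodes. Refining only near obstacles saves at most one power of $\delta$ in the presence of a wall, since a flat wall across $\mathcal G$ already meets order $\delta^{-(K-1)}$ cells. A dimension-free planner must therefore leave almost all of each wall untested.

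## 4. Proposed method: BEAS

BEAS has two integer parameters $1\le q\le d$. Throughout, $j=q+1$. Pseudo-code is in Appendix A.

**Sampling landmarks** Let the *anchor* $c$ be the point obtained by clipping each coordinate of $s$ to $[-\frac12,\frac12]$. In particular, $c=s$ when the start lies in the middle half of the box. Draw $d$ independent corners $z\in\{-1,1\}^K$, each with independent coordinates and mean $c$. The landmark list $Z$ consists of these corners together with $s$ and $g$. Landmarks may lie inside obstacles.

For any finite list $Z$, its *skeleton* is
$$\mathrm{Sk}_j(Z)=\bigcup\{\mathrm{conv}(Z'):Z'\subset Z,\ |Z'|\le j+1\}.$$

**Initializing grids on the skeleton** Every choice of $j+1$ entries $v_0,\dots,v_j$ of $Z$ defines a *panel*
$$\psi(y)=v_0+\sum_{b=1}^j y_b(v_b-v_0),\qquad y\in\Delta_j=\Big\{y\in[0,1]^j:\sum_b y_b\le1\Big\}.$$
A *cell of level $h$* is a set $\psi(D\cap\Delta_j)$, where $D\subset[0,1]^j$ is a closed dyadic cube of side $2^{-h}$ that meets $\Delta_j$. Cells with different panels or cubes are treated as different. Each cell $A$ is compact and convex. Its subgoal $v_A\in A$ is the image of the lowest corner of $D$.

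The initial *active* cells are the whole panels and two extra cells $\{s\}$ and $\{g\}$, all of level $0$. Only $\{s\}$ is *marked*. To *split* a cell is to replace it by its at most $2^j$ children, all unmarked.

**Breadth-first refinement** Each round considers the intersecting pairs of active cells $(A,B)$ with $A$ marked and $B$ unmarked. It selects a pair whose larger level is as small as possible, and a point $x\in A\cap B$. The planner attempts $v_A\to x$ and splits $A$ on failure. Otherwise it attempts $x\to v_B$, splitting $B$ on failure and marking $B$ on success. It stops when $\{g\}$ is marked.

The rule does not use $\epsilon$. Testing whether two cells intersect is a linear program with $2j$ variables.

## 5. Theoretical analysis of BEAS

We first state the bounds for convex pieces and then the topological theorem behind them. Proofs are in Appendix B. The letter $C$ denotes a sufficiently large absolute constant.

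### 5.1. Obstacles made of convex pieces

**Definition 5.1.** An *$\epsilon$-path* is a rectifiable path in $\mathcal G$ from $s$ to $g$ whose points are all at distance at least $\epsilon$ from $\mathcal O$. The *radius* of a path is its largest distance from the anchor $c$.

Yoon et al. (2024) use an $\ell_\infty$ tube around the path. That tube contains the Euclidean one, so our clearance requirement is weaker. When $c=s$, the radius is at most the length.

**Definition 5.2.** The set $\mathcal O$ has *type $(n,m,\epsilon)$* if it is a union of at most $n$ compact convex pieces, and every point of $\mathcal G$ is at distance less than $\epsilon$ from at most $m$ pieces.

Any $n$ pieces satisfy this with $m=n$. If no $m+1$ pieces share a point, compactness shows that it holds for all small $\epsilon$.

**Theorem 5.3.** *Let $n\ge2$, $m\ge1$, $\epsilon,\eta\in(0,1)$ and $q=\min\{m,n-1\}$. Suppose that $\mathcal O$ has type $(n,m,\epsilon)$ and that there is an $\epsilon$-path of length at most $l$ and radius at most $R$. If*
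$$d\ \ge\ Ce^{24R^2}\Big(m\log n+\log\frac{2+l/\epsilon}{\eta}\Big),\tag{1}$$
*then with probability at least $1-\eta$, BEAS reaches $g$ within*
$$(Cd)^{2q+2}\,\min\{n,1/\epsilon\}\,\epsilon^{-q}$$
*attempts.*

Neither expression contains $K$. For example, if $R$ is fixed and no point is near four pieces, $\tilde O(\epsilon^{-4})$ attempts suffice in every dimension.

The radius matters only because the box confines the planner. Suppose instead that the goal space is $\mathbb R^K$, with the overlap condition holding everywhere, and that $l>\epsilon$ is known. Apply the theorem to the box $s+[-l,l]^K$ and rescale, so that $R\le1$. For fixed $m$, every $\epsilon$-path of length at most $l$ then leads to a bound of $\tilde O(\min\{n,l/\epsilon\}(l/\epsilon)^q)$.

**Theorem 5.4.** *The following hold for every randomized planner, even if it may attempt arbitrary curves and is told the first point of contact. In both parts $s=0$.*

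*(i) Let $q=\min\{m,n-1\}\ge1$, $K>q$ and $\epsilon\le1/(8q^{3/2})$. There is an instance of type $(n,m,\epsilon)$, with an $\epsilon$-path of radius at most $1$ and length at most $1/\epsilon$, on which the planner has probability at most $1/2$ of reaching $g$ within*
$$\frac{\min\{n,1/\epsilon\}}{32q}\,\big(4q^{3/2}\epsilon\big)^{-q}$$
*attempts.*

*(ii) Let $2\le R\le\sqrt K$. There is an instance with one convex piece, and a $\frac12$-path of radius at most $R$ and length $R+1$, on which the planner has probability at most $1/2$ of reaching $g$ within $\frac12e^{R^2/32}$ attempts. If the planner stays within distance $\Lambda$ of $s$, the same holds with $\frac12\exp\big(R^2(K-1)/(32\Lambda^2)\big)$ attempts.*

Fix $m$ and $R\ge1$, and take $l=1/\epsilon$ with $\epsilon$ small. The two theorems show that the minimax number of attempts for success probability $2/3$ is
$$\tilde\Theta\big(\min\{n,1/\epsilon\}\,\epsilon^{-q}\big)\qquad\text{uniformly over all }K>q.$$
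Thus adding dimensions beyond $q+1$ does not make these mazes harder, up to logarithmic factors. Part (ii) shows that the dependence on $R$ is $e^{\Theta(R^2)}$. It also explains the use of distant landmarks: a dimension-free planner must be willing to move a distance of order $\sqrt K$ from the start.

### 5.2. Obstacles of arbitrary shape

Write $\check H^p$ for Čech cohomology with rational coefficients. On finite unions of polytopes it is ordinary simplicial cohomology.

**Definition 5.5.** For $q\ge1$, a closed set $X\subset\mathbb R^K$ has *index at most $q$* if $\check H^p(X\cap P)=0$ for all $p\ge q$ and all convex polytopes $P$.

For illustration, a wall whose door is bounded in exactly $q$ directions has the homotopy type of a $(q-1)$-sphere. A bound on the index excludes doors that are bounded in more directions.

**Proposition 5.6.** *(a) Let $n\ge2$ and $m\ge1$. A union of at most $n$ compact convex sets, with no point in more than $m$ of them, has index at most $\min\{m,n-1\}$.*

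*(b) Let $X$ be closed and let $L:\mathbb R^K\to\mathbb R^k$ be linear, with $k\ge1$. If $X\cap L^{-1}(y)$ is convex or empty for every $y$, then $X$ has index at most $k$.*

Part (b) includes every maze that depends on only $k$ unknown linear features.

**Theorem 5.7 (Carathéodory theorem for paths).** *Let $X$ have index at most $q$, and let $Z$ be a finite list containing $s$ and $g$. If a path joins $s$ to $g$ in $\mathrm{conv}(Z)\setminus X$, then a path joins them in $\mathrm{Sk}_{q+1}(Z)\setminus X$.*

Carathéodory's theorem needs $K+1$ landmarks to represent a given point. Here the route may change, and then $q+2$ landmarks at a time suffice. Taking $X$ to be a neighborhood of $\mathcal O$ preserves the corresponding clearance.

**Theorem 5.8.** *Let $\mathcal O$ be any compact set, $1\le q\le K$ and $\epsilon,\eta\in(0,1)$. Suppose that a closed set $X$ of index at most $q$ contains every point of $\mathcal G$ at distance less than $\epsilon$ from $\mathcal O$. Suppose also that a path of radius at most $R$ joins $s$ to $g$ in $\mathcal G\setminus X$. If $d\ge Ce^{24R^2}(K+\log(1/\eta))$, then with probability at least $1-\eta$, BEAS reaches $g$ within $(Cd)^{2q+2}\epsilon^{-(q+1)}$ attempts.*

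The exponent $q+1$ is optimal for $q<K$. To see this, use Theorem 5.4(i) with $m=q$ and $n\ge1/\epsilon$. The closed $\epsilon/2$-neighborhood of $\mathcal O$ in $\mathcal G$ has index at most $q$ by Proposition 5.6(a), and the $\epsilon$-path avoids it.

**Unknown parameters and random failures** The planner need not know $q$ or $d$. It can interleave copies of BEAS with $d=2^i\ge q$, giving copy $(q,i)$ a share of the attempts proportional to $q^{-2}i^{-2}$. This multiplies the bounds by $O(q^2\log^2d)$.

Suppose next that an unobstructed attempt succeeds only with probability at least a known $p$, independently across trials, while obstructed attempts always fail. Repeat the $k$-th attempt up to $\lceil p^{-1}\log(2k^2/\eta)\rceil$ times. The probability of ever recording a false failure is then at most $\sum_k\eta/(2k^2)<\eta$.

## 6. Conclusion

Refinement around failed subgoals does not require a grid over the whole goal space. For convex pieces of bounded overlap and paths of bounded radius, running it on a random skeleton achieves the optimal number of attempts up to logarithmic factors, in every dimension above $q$. The dimension reduction requires no learning and no latent space shared by the obstacles.

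**Limitation** The results concern a geometric model with an ideal low-level policy, and we report no experiments. They count attempts, and they do not promise that the path found is nearly shortest. The bounds are exponential in $q$, and obstacles in the joint space of a manipulator need not have small overlap or index. If every feasible path has radius of order $\sqrt K$, the exponent of $1/\epsilon$ is unchanged but the prefactor is exponential in $K$. Theorem 5.4(ii) shows that this cannot be avoided in general.

## A. Pseudo Algorithm

**Algorithm 1** BEAS

```
Input: start s, goal g, integers 1 <= q <= d
  c <- s clipped to [-1/2, 1/2]^K
  Z <- s, g and d independent random corners with mean c
  active cells <- {s}, {g} and all panels spanned by q+2 entries of Z
  mark {s}
  while {g} is unmarked do
    among intersecting active cells A (marked) and B (unmarked),
      choose a pair minimizing max(level(A), level(B))
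    choose x in A ∩ B
    if the attempt v_A -> x fails then split A
    else if the attempt x -> v_B fails then split B
    else mark B
  end while
```

## B. Proofs of Theorems

Besides Hoeffding's inequality and the convex–concave minimax theorem, we use the following published results. All homology and cohomology is rational.

- **Alexander duality** (Spanier, 1966). If $Y\subsetneq S^p$ is compact and $p\ge3$, then $H_1(S^p\setminus Y)\cong\check H^{p-2}(Y)$. Also, $\check H^r(Y)=0$ for compact $Y\subset\mathbb R^k$ and $r\ge k\ge1$.
- **Vietoris–Begle theorem** (Spanier, 1966). A continuous surjection of compact metric spaces with contractible fibers induces isomorphisms in Čech cohomology.
- **Nerve theorem** (see Bauer et al., 2023). A finite union of compact convex sets is homotopy equivalent to its nerve, the simplicial complex of subfamilies with a common point.
- **Browder's theorem** (Browder, 1960). Let $Q\subset\mathbb R^K$ be nonempty, compact and convex, and let $\Phi:[0,T]\times Q\to Q$ be continuous. Then $\{(\tau,x):\Phi(\tau,x)=x\}$ has a connected subset that meets both $\tau=0$ and $\tau=T$.
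- **Net theorem** (Haussler & Welzl, 1987; Blumer et al., 1989). Consider a family of sets of VC dimension at most $v$. With probability at least $1-\eta$, an i.i.d. sample of size at least $Cp^{-1}(v\log(2/p)+\log(2/\eta))$ meets every member of probability at least $p$.

### B.1. Moving paths to the skeleton

**Proof of Proposition 5.6**

*Proof.* (a) For a polytope $P$, the set $X\cap P$ is a union of the same kind. Its nerve has dimension at most $m-1$. The nerve has at most $n$ vertices, so it is either a full simplex or has dimension at most $n-2$. The nerve theorem gives the claim.

(b) The map $L:X\cap P\to L(X\cap P)$ has convex fibers, and its image is a compact subset of $\mathbb R^k$. Apply the Vietoris–Begle theorem and Alexander duality. □

**Lemma B.1.** *Let $P$ be a convex polytope of dimension $p\ge3$ with relative boundary $\partial P$. Let $Y\subset P$ be compact with $\check H^{p-2}(Y)=0$. If $a,b\in\partial P\setminus Y$ are joined by a path in $P\setminus Y$, then they are joined by a path in $\partial P\setminus Y$.*

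*Proof.* View $P$ inside $S^p=\mathbb R^p\cup\{\infty\}$ and put $\Omega=S^p\setminus Y$. Alexander duality gives $H_1(\Omega)=0$.

Suppose the conclusion fails. Let $A$ be the path component of $a$ in $\partial P\setminus Y$, and let $B\ni b$ be the rest of $\partial P\setminus Y$. Since $\partial P\setminus Y$ is locally path connected and closed in $\Omega$, the sets $A$ and $B$ are disjoint closed subsets of $\Omega$. Choose a continuous $\theta:\Omega\to[0,1]$ equal to $0$ on $A$ and to $1$ on $B$. Define
$$\chi=e^{\mathrm i\pi\theta}\ \text{ on }P\setminus Y,\qquad \chi=e^{-\mathrm i\pi\theta}\ \text{ on }\Omega\setminus\mathrm{int}\,P.$$
Both domains are closed in $\Omega$, and the formulas agree on their intersection $A\cup B$. Hence $\chi$ is a continuous map from $\Omega$ to the circle.

Travel from $a$ to $b$ in $P\setminus Y$, and return to $a$ through the exterior of $P$. The argument of $\chi$ increases by $\pi$ along each part. The image of this loop has winding number one, contradicting $H_1(\Omega)=0$. □

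**Proof of Theorem 5.7**

*Proof.* Let $\Sigma$ be a simplex with one vertex for each entry of $Z$. Let $\varphi:\Sigma\to\mathrm{conv}(Z)$ be the affine map sending each vertex to its entry. Write $e_s,e_g$ for the vertices of $s,g$, and put $Y=\varphi^{-1}(X)$.

Triangulate $\mathrm{conv}(Z)$ with vertices in $Z$, lift these vertices to $\Sigma$, and extend affinely on each simplex. This gives a continuous section of $\varphi$, which lifts the given path to $\Sigma\setminus Y$. The fibers over $s$ and $g$ are convex and miss $Y$. Therefore $e_s$ and $e_g$ are joined in $\Sigma\setminus Y$.

For each face $P$ of $\Sigma$, the map $\varphi:Y\cap P\to X\cap\varphi(P)$ is onto and has convex fibers. By the Vietoris–Begle theorem,
$$\check H^r(Y\cap P)=0\qquad\text{for all }r\ge q.\tag{2}$$

Let $\Sigma^{(p)}$ be the union of the faces of dimension at most $p$. Suppose that $e_s$ and $e_g$ are joined in $\Sigma^{(p)}\setminus Y$ for some $p\ge q+2$. This set is open in a finite simplicial complex, so the path can be taken to consist of finitely many segments, each within a face. It then makes finitely many excursions into relative interiors of $p$-faces. An excursion into a face $P$ begins and ends in $\partial P\setminus Y$. By (2) and Lemma B.1, it can be replaced by a path in $\partial P\setminus Y$. Thus $e_s$ and $e_g$ are joined in $\Sigma^{(p-1)}\setminus Y$.

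Downward induction gives a path in $\Sigma^{(q+1)}\setminus Y$. Its image under $\varphi$ lies in $\mathrm{Sk}_{q+1}(Z)\setminus X$. □

### B.2. Counting attempts

For $\epsilon\in(0,1)$, let $H$ be the least integer with $2^H\ge4j\sqrt d/\epsilon$. Then $2^H\le8j\sqrt d/\epsilon$.

**Lemma B.2.** *Suppose that a path $\Gamma$ joins $s$ to $g$ in $\mathrm{Sk}_j(Z)$, and that no cell of level $H$ meets both $\Gamma$ and $\mathcal O$. Then BEAS reaches $g$ within $(Cd)^{2j}\epsilon^{-j}$ attempts. If $\mathcal O$ is a union of at most $n$ compact convex sets, it also does so within $(Cd)^{2j}n\,\epsilon^{-(j-1)}$ attempts.*

*Proof.* Call a cell *mixed* if it meets both $\mathcal O$ and its complement. A cell is split only after a failed attempt along a segment inside it, and that segment starts at a free point. So only mixed cells are split. In particular, $\{s\}$ and $\{g\}$ are never split, and neither is any cell of level $H$ that meets $\Gamma$. Every active cell meeting $\Gamma$ therefore has level at most $H$.

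Before termination, the union of the marked active cells and the union of the unmarked active cells are closed sets covering $\Gamma$. The first contains $s$ and the second contains $g$. As $\Gamma$ is connected, they share a point of $\Gamma$. Hence a pair with both levels at most $H$ is always available, and the breadth-first rule never selects a cell of higher level.

Let $N=\binom{d+2}{j+1}$ be the number of panels. Let $M\ge1$ bound the number of mixed cells of level at most $H$ in one panel. There are at most $NM$ splits, so at most $N+2+2^jNM$ cells are ever created. Each round makes at most two attempts and either splits a cell or marks a new one. The number of attempts is thus at most
$$2\big(N+1+(2^j+1)NM\big)\le2^{j+2}NM.\tag{3}$$
We may always take $M=2\cdot2^{Hj}$.

Now let $\mathcal O$ be a union of at most $n$ compact convex pieces. Extend a panel map $\psi$ affinely to $\mathbb R^j$. The cube $D$ of a mixed cell meets both $E$ and its complement, where $E$ is the preimage of some piece. Fix this closed convex set $E$ and a level $h$.

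Such a cube contains a boundary point $y$ of $E$. There is a vector $u\ne0$ with $\langle u,y'-y\rangle\le0$ for all $y'\in E$. Label $D$ by a vector $\omega\in\{\pm1\}^j$ satisfying $\omega_bu_b\ge0$ for all $b$. If $k\ge2$, every $y'\in D+k2^{-h}\omega$ has $\omega_b(y'_b-y_b)>0$ for all $b$. Then $\langle u,y'-y\rangle>0$, so $y'\notin E$. Each diagonal line of cubes in direction $\omega$ therefore contains at most two cubes labeled $\omega$.

There are $2^j$ labels and at most $j2^{h(j-1)}$ diagonals per label. Summing over pieces and levels, and using $j\ge2$, we may take $M=nj2^{j+2}2^{H(j-1)}$.

Finally, substitute $N\le(e(d+2)/j)^{j+1}$ and $2^H\le8j\sqrt d/\epsilon$ into (3). For both choices of $M$, the factor multiplying $\epsilon^{-j}$ or $n\epsilon^{-(j-1)}$ is at most $C^jd^{3j/2+1}\le(Cd)^{2j}$. □

### B.3. Random landmarks

Put $Q=\mathrm{conv}(Z)\subset\mathcal G$ and $\mathcal G_R=\{x\in\mathcal G:\|x-c\|\le R\}$.

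**Lemma B.3.** *Fix a linear subspace $W$ of dimension at most $k$, where $k\ge1$, and let $\eta\in(0,1)$. If $d\ge Ce^{24R^2}(k+\log(1/\eta))$, then with probability at least $1-\eta$, every point of $\mathcal G_R$ has the same orthogonal projection on $W$ as some point of $Q$.*

*Proof.* We first show that a random corner $z$ satisfies
$$\Pr\big(\langle w,z-x\rangle\ge0\big)\ \ge\ \tfrac1{784}\,e^{-23\|x-c\|^2}\qquad\text{for all }x\in\mathcal G,\ w\in\mathbb R^K.\tag{4}$$

Let $I=\{i:|x_i-c_i|>1/4\}$. Each value of $z_i$ has probability at least $1/4$, and at least one of the two values gives $w_i(z_i-x_i)\ge0$. This inequality therefore holds for all $i\in I$ with probability at least
$$4^{-|I|}\ge\exp\Big(-23\sum_{i\in I}(x_i-c_i)^2\Big).$$

For $i\notin I$ we have $|x_i|\le3/4$. Let $\Pr'$ be the law under which these $z_i$ are independent signs with means $x_i$. Put $V=\sum_{i\notin I}w_i(z_i-x_i)$, which has mean zero under $\Pr'$. Each $z_i-x_i$ has variance at least $7/16$ and absolute value at most $7/4$, so its fourth moment is at most $7$ times its squared variance. By independence, $\mathbb E'V^4\le7(\mathbb E'V^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
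$$\tfrac17\,\mathbb E'V^2\le(\mathbb E'|V|)^2=4(\mathbb E'V^+)^2\le4\,\mathbb E'V^2\cdot{\Pr}'(V\ge0).$$
Hence $\Pr'(V\ge0)\ge1/28$, which also holds if $V$ is identically zero. Applying Cauchy–Schwarz to the likelihood ratio,
$${\Pr}'(V\ge0)^2\le\Pr(V\ge0)\prod_{i\notin I}\Big(1+\frac{(x_i-c_i)^2}{1-c_i^2}\Big)\le\Pr(V\ge0)\exp\Big(\frac43\sum_{i\notin I}(x_i-c_i)^2\Big).$$
The two groups of coordinates are independent, so (4) follows.

Halfspaces with normals in $W$ have VC dimension at most $k+1$. Apply the net theorem with $p=e^{-23R^2}/784$. With probability at least $1-\eta$, every halfspace $\{y:\langle w,y-x\rangle\ge0\}$ with $w\in W$ and $x\in\mathcal G_R$ contains a landmark. On this event, no hyperplane in $W$ strictly separates the projection of such an $x$ from the projection of $Q$. Since the latter is compact and convex, it contains the projection of $x$. □

**Proof of Theorem 5.8**

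*Proof.* Lemma B.3 with $W=\mathbb R^K$ gives $\mathcal G_R\subset Q$ with probability at least $1-\eta$. Theorem 5.7 then provides a path $\Gamma$ from $s$ to $g$ in $\mathrm{Sk}_j(Z)\setminus X$. Its distance from $\mathcal O$ is at least $\epsilon$. Since $d\ge K$, a cell of level $H$ has diameter at most $2j\sqrt K\,2^{-H}\le\epsilon/2$. Lemma B.2 applies. □

### B.4. Removing the dimension

Two steps of the last proof depend on $K$. With fewer than $K$ landmarks, $Q$ need not contain the given path. Moreover, the panels have diameter of order $\sqrt K$. We handle the first issue by a fixed-point argument, and the second by measuring cells in only finitely many directions.

**Proof of Theorem 5.3**

*Proof.* Let $O_i$ be the nonempty pieces of $\mathcal O$. Call an affine function *valid for $i$* if its gradient has norm one and it is nonpositive on $O_i$.

*Step 1: replacing the pieces by polytopes.* Choose points $x_0=s,x_1,\dots,x_J=g$ on the $\epsilon$-path, with $J=\lceil4l/\epsilon\rceil$ and $\|x_k-x_{k-1}\|\le\epsilon/4$. The supporting hyperplane of $O_i$ at its nearest point to $x_k$ gives a function $a_{k,i}$, valid for $i$, with $a_{k,i}(x_k)\ge\epsilon$. Consequently,
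$$a_{k-1,i}(x_k)\ge\tfrac34\epsilon\quad\text{and}\quad a_{k,i}(x_k)\ge\tfrac34\epsilon\qquad(1\le k\le J).\tag{5}$$

Next, let $S$ be any set of $m+1$ indices, and let $h_i$ be the support function of $O_i$. For $x\in\mathcal G$, the overlap assumption gives
$$\epsilon\le\max_{i\in S}\mathrm{dist}(x,O_i)=\max_{\sum_{i\in S}\|w_i\|\le1}\ \sum_{i\in S}\big(\langle w_i,x\rangle-h_i(w_i)\big).$$
The last sum is continuous, affine in $x$ and concave in $(w_i)$. By the minimax theorem, a single choice of $(w_i)$ makes it at least $\epsilon$ throughout $\mathcal G$. For each $w_i\ne0$, define
$$a_{S,i}(x)=\frac{\langle w_i,x\rangle-h_i(w_i)}{\|w_i\|}.$$
This function is valid for $i$. Since $\sum_i\|w_i\|\le1$, at each point of $\mathcal G$ at least one of the functions $a_{S,i}$ is at least $\epsilon$.

Let $f_i$ be the maximum of all the functions $a_{k,i}$ and $a_{S,i}$ defined for $i$. Put
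$$X_i=\{x\in\mathcal G:f_i(x)\le\epsilon/2\},\qquad X=\bigcup_iX_i.$$
Then $f_i\le0$ on $O_i$, and no point lies in more than $m$ of the polytopes $X_i$. By Proposition 5.6(a), $X$ has index at most $q$. We have used at most $F=n(J+1)+(m+1)n^{m+1}$ affine functions, all chosen independently of the random landmarks.

*Step 2: two likely events.* For $1\le k\le J$ and each index set $I$ with $|I|\le m$, apply Lemma B.3 to the span of the gradients of $a_{k-1,i}$ and $a_{k,i}$ for $i\in I$. There are at most $J(n+1)^m$ such subspaces, each of dimension at most $2m$. Also $x_k\in\mathcal G_R$. By (1), (5) and a union bound, with probability at least $1-\eta/2$ there are points $y_{k,I}\in Q$ such that
$$a_{k-1,i}(y_{k,I})\ge\tfrac34\epsilon\quad\text{and}\quad a_{k,i}(y_{k,I})\ge\tfrac34\epsilon\qquad\text{for all }k,\ I\text{ and }i\in I.\tag{6}$$

For a unit vector $w$ and a random corner $z$, Hoeffding's inequality gives $\Pr(|\langle w,z-c\rangle|>\sqrt d)\le2e^{-d/2}$. Condition (1) implies $2dFe^{-d/2}\le\eta/2$. In addition, $s$ and $g$ are within distance $R\le\sqrt d$ of $c$. So with probability at least $1-\eta/2$,
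$$|\langle w,v-c\rangle|\le\sqrt d\qquad\text{for all }v\in Z\text{ and all gradients }w\text{ from Step 1}.\tag{7}$$
Assume from now on that (6) and (7) hold.

*Step 3: a path in $Q\setminus X$.* For $x\in Q$ and $|I|\le m$, let
$$\beta_I(x)=\prod_{i\notin I}\max\{f_i(x)-\epsilon/2,\,0\},$$
where an empty product equals one. The weight of $I=\{i:x\in X_i\}$ is positive, and this set has size at most $m$. We may therefore define continuous maps from $Q$ to itself by
$$\Phi_0\equiv s,\qquad\Phi_k(x)=\frac{\sum_I\beta_I(x)\,y_{k,I}}{\sum_I\beta_I(x)}\quad(1\le k\le J),\qquad\Phi_{J+1}\equiv g.$$
For $\tau\in[k,k+1]$, let $\Phi_\tau$ interpolate linearly between $\Phi_k$ and $\Phi_{k+1}$.

Suppose $x\in Q\cap X_i$. Then only sets $I$ containing $i$ have positive weight. For each $0\le k\le J$, the function $a_{k,i}$ is thus at least $\frac34\epsilon$ at both $\Phi_k(x)$ and $\Phi_{k+1}(x)$. This follows from (6), together with $a_{0,i}(s)\ge\epsilon$ and $a_{J,i}(g)\ge\epsilon$. Hence $f_i(\Phi_\tau(x))\ge\frac34\epsilon$ for every $\tau$, so $\Phi_\tau(x)\notin X_i$. It follows that no fixed point of any $\Phi_\tau$ lies in $X$.

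The only fixed point of $\Phi_0$ is $s$, and the only fixed point of $\Phi_{J+1}$ is $g$. Projecting the connected set in Browder's theorem to $Q$ gives a connected subset of $Q\setminus X$ containing both. The set $Q\setminus X$ is relatively open in a convex set, so its components are path connected. A path therefore joins $s$ to $g$ in $Q\setminus X$.

*Step 4: finding a path.* By Theorem 5.7, a path $\Gamma$ joins $s$ to $g$ in $\mathrm{Sk}_j(Z)\setminus X$. Every $f_i$ exceeds $\epsilon/2$ on $\Gamma$.

Two points of one cell of level $H$ differ by $\sum_{b=1}^jt_b(v_b-v_0)$, where $|t_b|\le2^{-H}$. By (7), each affine function from Step 1 varies by at most $2j\sqrt d\,2^{-H}\le\epsilon/2$ on the cell. The same is true of each $f_i$. Since $f_i\le0$ on $O_i$, no cell of level $H$ meets both $\Gamma$ and $\mathcal O$. The two bounds of Lemma B.2 complete the proof. □

### B.5. Lower bounds

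**Proof of Theorem 5.4**

*Proof.* In each part we draw a random instance and bound the success probability of every deterministic planner. Averaging then gives a fixed bad instance for any randomized planner.

*(i)* Write points as $(x_1,y,y')$ with $y\in\mathbb R^q$. Let
$$w=\min\Big\{\Big\lfloor\frac n{q+1}\Big\rfloor,\Big\lfloor\frac1{4\epsilon}\Big\rfloor\Big\},\qquad M_0=\Big\lceil\frac1{4q^{3/2}\epsilon}\Big\rceil,\qquad M=M_0^q.$$
Then $w\ge\min\{n,1/\epsilon\}/(8q)$ and $M\ge2$. Set $g=(2w\epsilon,0,0)$. Draw $\zeta_1,\dots,\zeta_w$ independently and uniformly from $\{0,2q\epsilon,\dots,2q\epsilon(M_0-1)\}^q$. Each has norm at most $1/2$.

Wall $a$ lies in the hyperplane $x_1=(2a-1)\epsilon$. It consists of the $q+1$ convex subsets of $\mathcal G$ in that hyperplane defined respectively by
$$y_b-\zeta_{a,b}\le-\epsilon\quad(b=1,\dots,q),\qquad\sum_b(y_b-\zeta_{a,b})\ge\sqrt q\,\epsilon.$$
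There are at most $n$ pieces in total. A point at distance less than $\epsilon$ from all pieces of one wall would have every $y_b-\zeta_{a,b}$ negative and their sum positive, which is impossible. Different walls are at least $2\epsilon$ apart. The overlap is therefore at most $q\le m$.

To obtain an $\epsilon$-path, keep $y'=0$. For each $a$, move within the hyperplane $x_1=2(a-1)\epsilon$ to $y=\zeta_a$, and then cross wall $a$ perpendicularly. After the last wall, move to $g$. This path has radius at most $1$ and length at most $w+3/2\le1/\epsilon$.

Call the free part of the hyperplane of wall $a$ its *door*. In the door, each $y_b-\zeta_{a,b}$ lies in the open interval $(-\epsilon,(\sqrt q+q-1)\epsilon)$, whose length is at most $2q\epsilon$. So the $M$ possible doors of a wall are disjoint.

Let $T_a$ count the attempts stopped by wall $a$ before any attempt enters its door, with $T_a=\infty$ if none ever does. This number depends only on $\zeta_1,\dots,\zeta_a$. Given $\zeta_1,\dots,\zeta_{a-1}$, the planner behaves as if wall $a$ had no door until that door is entered. Its successive first contacts with this hyperplane thus follow a fixed sequence, and each contact lies in at most one possible door. Hence, for every integer $k\ge0$,
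$$\Pr(T_a<k\mid\zeta_1,\dots,\zeta_{a-1})\le k/M.$$

It follows that $\sum_aT_a$ stochastically dominates a sum of $w$ independent uniform variables on $\{0,\dots,M-1\}$. That sum is symmetric about $w(M-1)/2\ge wM/4$. Reaching $g$ takes more than $\sum_aT_a$ attempts, so the probability of reaching it within $wM/4$ attempts is at most $1/2$. Substituting the bounds on $w$ and $M$ proves (i).

*(ii)* Write points as $(x_1,y)$ with $y\in\mathbb R^\kappa$ and $\kappa=K-1$. Set $g=(1,0)$. Draw $u$ uniformly from $\{\pm1\}^\kappa$, and let
$$\mathcal O=\{(\tfrac12,y)\in\mathcal G:\langle u,y\rangle\le R\sqrt\kappa/4\}.$$
Put $y^*=Ru/(2\sqrt\kappa)$, which lies in $[-1,1]^\kappa$. The polygonal path through $(0,0)$, $(0,y^*)$, $(1,y^*)$ and $(1,0)$ has clearance at least $\min\{1/2,R/4\}=1/2$. Its length is $R+1$ and its radius is $\sqrt{1+R^2/4}\le R$.

Until an attempt first meets the hyperplane $x_1=1/2$ at a free point, the planner's contacts with this hyperplane follow a sequence that does not depend on $u$. The point $(\frac12,0)$ is always blocked. By Hoeffding's inequality, any other fixed point $(\frac12,y)$ is free with probability at most
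$$\exp\Big(-\frac{R^2\kappa}{32\|y\|^2}\Big).$$
We always have $\|y\|^2\le\kappa$, and $\|y\|\le\Lambda$ for a planner confined to distance $\Lambda$ from $s$. A union bound over the attempts proves both claims. □
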